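# Receding-Horizon Control with Imperfect Transition Predictions: An Exponential Law for Every Communicating MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees predictions of its next $K$ transitions can outperform every ordinary policy of a Markov decision process (MDP). How large must $K$ be to match an oracle that sees all predictions? In linear-quadratic control, $K=O(\log T)$ gives bounded regret over $T$ steps. For MDPs, comparable exponential bounds have relied on discounting, uniform mixing, or generic model data. We show that none of these is needed. In every finite communicating MDP, under every i.i.d. law of calibrated predictions (exact, noisy, or covering only some actions), a receding-horizon policy has regret at most $C(1+T\rho^K)$, where $C$ and $\rho<1$ depend only on the instance. In the discounted problem, the part of the Bellman–Jensen gap caused by the finite horizon is therefore bounded once $K=O(\log\frac1{1-\gamma})$, whereas fixed-horizon planning can require $K=\Omega(\frac1{1-\gamma})$. The bound is attained by PERCH, a polynomial-time algorithm that wraps the prediction window into a loop and needs no samples of the prediction law. Exponential decay is the best possible rate, and without communication the rate can be arbitrarily slow.

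## 1 Introduction

Forecasts of prices, demand and renewable generation tell a controller which transitions are about to be realized. Lu et al. (2025) model this information in finite MDPs. They call its total value the *Bellman–Jensen gap* and ask how much of it a $K$-step prediction recovers. Their sharpest bound on the loss due to the finite horizon is $O(\gamma^K/(1-\gamma))$, which is tight in the worst case (Lu et al., 2026).

The decay in that bound comes entirely from the discount factor $\gamma$, so it says nothing until $K$ is comparable to $1/(1-\gamma)$. Linear-quadratic control behaves much better. There, the loss decays exponentially in $K$ without discounting, and logarithmically many predictions give bounded regret (Yu et al., 2020). That result uses receding-horizon control, whose advantage in MDPs Lu et al. (2025) leave as an open direction.

Three difficulties stand in the way of such a law for general MDPs. First, predictions remove the randomness that makes an MDP mix, so the contraction hypothesis of Zhang et al. (2025) is unavailable. Second, value functions need not forget their terminal condition at an exponential rate, so no perturbation bound can replace that hypothesis. Third, the usual controller, which re-solves a finite-horizon problem at each step, can be suboptimal for every horizon even in a deterministic system (Müller and Grüne, 2016). Appendix A reviews the literature in more detail.

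This paper makes three contributions.

**A Common Certificate for Local Plans.** We repeat each prediction window periodically and single out the *critical* actions of the resulting average-reward MDP. Theorem 3.1 shows that the critical actions of exponentially many windows are all nearly greedy for a single solution of the true Bellman recursion.

**An Exponential Law for the Value of Predictions.** Theorem 4.1 gives regret $O(1+T\rho^K)$ in every communicating MDP. Theorem 4.3 shows that the exponential rate is optimal, that fixed-horizon planning cannot achieve it, and that communication cannot be dropped.

**An Efficient Algorithm without Offline Learning.** PERCH attains this regret by solving one MDP with at most $K|\mathcal S|$ states every $\lfloor K/4\rfloor$ steps. It uses neither the prediction law, nor $T$, nor $\gamma$.

## 2 Markov Decision Processes with Rolling Predictions

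### 2.1 The Prediction Model

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. A one-step *prediction* is a pair $\sigma=(r_\sigma,P_\sigma)$, consisting of a reward function $r_\sigma:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel. The predictions $\sigma_0,\sigma_1,\dots$ are i.i.d. with an arbitrary law. They are *calibrated*: given all predictions and the history, action $a_t$ earns $r_{\sigma_t}(s_t,a_t)$ and leads to $s_{t+1}\sim P_{\sigma_t}(\cdot\mid s_t,a_t)$. An agent that ignores them faces the kernel $P=\mathbb E P_{\sigma_0}$.

This covers three kinds of prediction:

- *Exact predictions.* Every row of $P_\sigma$ is one-hot, with arbitrary dependence between rows.
- *Partial action coverage.* The rows of actions outside a set $\mathcal A^-$ equal those of $P$.
- *Noisy predictions.* $P_\sigma$ is the conditional law of the next state given a noisy signal.

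Exogenous Markov inputs can be included in the state. We make one structural assumption.

**Assumption 2.1 (Communication).** The directed graph with edges $\{(s,z):\max_aP(z\mid s,a)>0\}$ is strongly connected.

**Remark:** The assumption concerns only the underlying MDP. Periodicity, ties, several recurrent classes under optimal policies, and prediction sequences that disconnect the state space are all allowed.

### 2.2 Decision Protocols and Benchmarks

A *receding-horizon* policy chooses $a_t$ from the history and $\sigma_0,\dots,\sigma_{t+K-1}$. A *fixed-horizon* policy receives predictions in blocks of $K$, at times $0,K,2K,\dots$. We allow it to use state feedback, so this class contains the protocols of Lu et al. (2025, 2026).

Define the Bellman operator

$$(\mathcal B_\sigma v)(s)=\max_a\big\{r_\sigma(s,a)+(P_\sigma v)(s,a)\big\},\qquad (P_\sigma v)(s,a)=\sum_zP_\sigma(z\mid s,a)v(z).$$

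The *oracle* knows the whole prediction sequence. Over $T$ steps its values are $V^{\rm off}_t=\mathcal B_{\sigma_t}\cdots\mathcal B_{\sigma_{T-1}}0$. The regret of a policy $\pi$ from state $s$ is

$$\mathrm{Reg}_T(\pi,s)=\mathbb E\,V_0^{\rm off}(s)-\mathbb E_\pi\sum_{t<T}r_{\sigma_t}(s_t,a_t).$$

In the discounted problem, let $V^{\rm Bayes,*}_\infty$ and $V_K^{\rm RH,*}$ be the optimal expected returns of the oracle and of receding-horizon policies. For exact predictions, $V^{\rm Bayes,*}_\infty$ is the offline optimal value of Lu et al. (2025). For imperfect predictions, it is the most that any horizon can extract from them. Thus $V^{\rm Bayes,*}_\infty-V_K^{\rm RH,*}$ is the part of the Bellman–Jensen gap caused by the finite horizon.

## 3 Periodic Closure and Critical Actions

A *value sequence* on a time interval is a sequence of vectors with $V_t=\mathcal B_{\sigma_t}V_{t+1}$. Its terminal vector is arbitrary. Its *gaps* are

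$$\Delta_t^V(s,a)=V_t(s)-r_{\sigma_t}(s,a)-(P_{\sigma_t}V_{t+1})(s,a)\ge0 .$$

An action with zero gap is *$V$-tight*.

**Motivation:** One might hope that all value sequences agree, up to a constant and an exponentially small error, $K$ steps before their end. A variant of an example discussed by Merlet (2005) shows otherwise. Take two states. Staying earns $1$, and switching earns $1-\theta_t$, with $\theta_t$ uniform on $[0,1]$. A terminal difference of $1$ between the states becomes $\min_{t<K}\theta_t$ after $K$ steps, which has mean $1/(K+1)$. Yet never switching is exactly optimal. We therefore look for good actions directly, without approximating a prescribed value function.

### 3.1 The Closure of a Window

The *periodic closure* of a window $w=(\sigma_0,\dots,\sigma_{n-1})$ is the MDP on $\mathbb Z_n\times\mathcal S$ that repeats $w$ forever. Its average-reward optimality equations are

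$$g_t(s)=\max_a(P_{\sigma_t}g_{t+1})(s,a),\qquad g_t(s)+f_t(s)=\max_{a}\big\{r_{\sigma_t}(s,a)+(P_{\sigma_t}f_{t+1})(s,a)\big\},\tag{1}$$

where the second maximum ranges over the maximizers of the first. These equations have a solution, and $g$ is the optimal gain (Puterman, 1994, Section 9.1).

Fix a solution, and call $(t,s,a)$ *tight* if $a$ attains both maxima. A triple is *critical* if it has positive mass under some stationary state–action distribution of the closure that is supported on tight triples. We then call $s$ a critical state at time $t$. By stationarity, a critical action leads only to critical states.

### 3.2 A Common Certificate

Fix $h\ge1$ and put $t_k=kh$. *Epoch* $k$ is $[t_k,t_{k+1})$. *Window* $k$, denoted $w_k$, consists of the $n=4h$ predictions on $[t_k,t_{k+4})$. We index its closure by absolute time.

**Theorem 3.1 (Common Bellman Certificate).** *Under Assumption 2.1 there are constants $C,c>0$, depending only on the prediction law, such that the following holds for all $h,J\ge1$ with probability at least $1-CJe^{-ch}$. There is a value sequence $W$ for the true predictions on $[0,t_{J+1}]$ such that*

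$$\Delta_t^W(s,a)\le CJe^{-ch}$$

*for every $k<J$ and every critical triple $(t,s,a)$ of $w_k$ with $t_k\le t<t_{k+2}$.*

The proof is in Appendix B. The sequence $W$ may depend on predictions far in the future, and the agent never computes it. Its existence shows that decisions taken from different windows are compatible.

The proof rests on one integer $q$: the smallest value, over suitably connected periodic prediction sequences, of the maximal number of disjoint optimal *lanes*. Every such closure has $q$ lanes, while a typical window contains many places through which $q+1$ nearly optimal trajectories cannot pass without meeting. Together these facts show that inserting extra copies of a window changes relative values by an exponentially small amount, however many copies are inserted. We insert many copies of every window, solve the resulting long periodic problem, and cut the copies out again.

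## 4 Analyzing the Value of Rolling Predictions

### 4.1 The Exponential Law

**Theorem 4.1 (Exponential Law).** *Under Assumption 2.1 there are $C<\infty$ and $\rho\in(0,1)$, depending only on the prediction law, such that for every $K\ge1$ some receding-horizon policy $\pi$ satisfies*

$$\mathrm{Reg}_T(\pi,s)\le C\,(1+T\rho^K)\qquad\text{for all }T\ge1,\ s\in\mathcal S.$$

**Interpretation.** The term $T\rho^K$ is the recurring cost of a finite horizon. The constant term pays for the start and end of the interaction. A horizon $K=O(\log T)$ gives bounded regret, as in linear-quadratic control. Noise and partial coverage change the oracle's value and the constants, but they never destroy the exponential rate.

**Corollary 4.2.** *With the same $C$ and $\rho$, for every $\gamma\in(0,1)$,*

$$\max_s\Big(V^{\rm Bayes,*}_\infty(s)-V^{\rm RH,*}_K(s)\Big)\le C\Big(1+\frac{\rho^K}{1-\gamma}\Big).$$

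Both statements are proved in Appendix C. Since $\rho$ does not depend on $\gamma$, a horizon of order $\log\frac1{1-\gamma}$ leaves a bounded gap, although the values themselves are of order $\frac1{1-\gamma}$.

### 4.2 Limits of the Law

**Theorem 4.3 (Lower Bounds).**

*(a) There is a four-state communicating MDP with exact predictions in which every receding-horizon policy has $\mathrm{Reg}_T\ge(T-K-1)2^{-K-2}$. In the same MDP, every fixed-horizon policy has $\mathrm{Reg}_T\ge\frac18\lfloor\frac{T-2}K\rfloor$, and its discounted gap to the oracle is at least $\frac{\gamma^{K+1}}{8(1-\gamma^K)}$.*

*(b) For each $K\ge2$ there is a four-state communicating MDP in which every receding-horizon policy has $\liminf_T\mathrm{Reg}_T/T\ge1/(2eK)$.*

*(c) For every sequence $\epsilon_K\in(0,1]$ tending to zero, there are a four-state non-communicating MDP, a prediction law and an initial state such that, for all large $K$, every receding-horizon policy has $\liminf_T\mathrm{Reg}_T/T\ge\epsilon_K/4$.*

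The proof is in Appendix D. On the instance in (a), bounded regret takes $K=\Theta(\log T)$ rolling predictions but $K=\Omega(T)$ predictions in blocks. Part (b) shows that the constants must depend on the instance, even for a fixed number of states. Part (c) shows that no rate survives without Assumption 2.1.

## 5 PERCH: Periodic Closure with Handover

### 5.1 Algorithm Overview

Theorem 3.1 suggests playing only critical actions. When a new window arrives, however, the current state may not be critical for it. PERCH therefore keeps its old plan until that plan runs into the new one.

**Planning.** *Plan $k$* is a deterministic policy for the closure of $w_k$. It plays a critical action at critical states and a tight action elsewhere. Ties, including the choice of solution to (1), are broken by a fixed rule. Plan $-1$ means plan $0$.

**Handover.** During epoch $k$, the agent follows plan $k-1$ until its state is critical for $w_k$. It then follows plan $k$.

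> **Algorithm 1: PERCH** (for $K\ge4$)
>
> 1. Set $h=\lfloor K/4\rfloor$.
> 2. At each time $t_k=kh$, solve (1) for $w_k$, and compute its critical triples and plan $k$.
> 3. At each time $t\in[t_k,t_{k+1})$, play the action of plan $k$ if $s_t$ is critical for $w_k$ at time $t$. Otherwise play the action of plan $k-1$.

For rational predictions, planning takes time polynomial in $K,|\mathcal S|,|\mathcal A|$ and the bit length. Indeed, the gain and bias of a Blackwell-optimal policy solve (1) (Puterman, 1994), and such a policy is computable in polynomial time (Grand-Clément and Petrik, 2023). Testing whether a triple is critical is a linear program.

### 5.2 Regret Guarantee

**Theorem 5.1.** *For every $K\ge4$, PERCH satisfies the bounds of Theorem 4.1 and Corollary 4.2.*

The proof is in Appendix C.

**Samples.** The BOLA algorithm of Lu et al. (2025) learns a terminal value from samples of the prediction law. PERCH uses only the kernels and rewards in its current window. Under partial coverage these include the uncovered rows of $P$, which must be known.

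**Computation.** No receding-horizon policy beats the oracle, so PERCH is also within the same bounds of the optimal receding-horizon policy. Its cost is polynomial in $K$. The approximation scheme of Pla et al. (2026b), whose guarantee is uniform over instances, has cost exponential in $K$.

## 6 Conclusion

Rolling predictions approach the value of unlimited predictions exponentially fast in every finite communicating MDP. This holds even when value functions forget their terminal condition slowly, and a polynomial-time controller achieves it.

**Limitations and Future Directions.** The constants come from a compactness argument and are not explicit. Bounding them for structured models, such as storage control, is a natural next step. Our predictions are calibrated and are not revised as their date approaches. PERCH also detects ties exactly, and we do not analyze estimated or miscalibrated kernels.

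---

# Appendices

## A Related Literature

**MDPs with Predictions.** The prediction model and the Bellman–Jensen gap come from Lu et al. (2025, 2026). Merlis (2024, 2026) studies one-step look-ahead and adaptive batches, and gives episodic examples in which fixed batches perform badly. Pla et al. (2026a,b) prove that exact receding-horizon planning is NP-hard and approximate it for fixed $K$.

The closest regret bound is that of Zhang et al. (2025). It is exponential in $K$ and allows arbitrary non-stationary sequences. It assumes that, after a fixed number of steps, the state distribution of the optimal policy overlaps that of every other policy from every starting state. For exact predictions, this would force all trajectories to merge regardless of the actions taken. We use independence over time and assume no overlap.

**Online Control with Predictions.** Exponential regret bounds are known for linear systems with quadratic or strongly convex costs, and under exponentially decaying perturbation bounds (Li et al., 2019; Yu et al., 2020; Lin et al., 2021, 2022). Periodic operation and periodicity constraints appear in deterministic economic model predictive control (Müller and Grüne, 2016; Houska and Müller, 2017).

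**Max-Plus Products.** With exact predictions, Bellman operators are max-plus matrices. Mairesse (1997) introduced the memory-loss property, under which a product has rank one with positive probability and so forgets its terminal condition. Merlet (2004) proved that this property is generic. Our integer $q$ is inspired by the minimal and ultimate ranks of max-plus semigroups (Merlet, 2010; Guillon et al., 2015), for which maximal rank yields a common eigenvector. The argument below treats every rank, allows stochastic transitions, and gives an exponential estimate.

**Other Tools.** Critical states are classical (Schweitzer and Federgruen, 1978; Akian and Gaubert, 2003). Deducing a global potential from periodic data is the theme of Livšic (1972) and of sub-actions in ergodic optimization (Contreras et al., 2001). The counting argument in Lemma B.5 follows the weighted drift method of Hairer and Mattingly (2011).

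## B Proof of Theorem 3.1

Constants $C,c>0$ depend only on the prediction law and may change between lines. The proof has five steps.

For two value sequences $V,W$,

$$\Delta^W_t(s,a)-\Delta^V_t(s,a)=\big(P_{\sigma_t}(V-W)_{t+1}\big)(s,a)-(V-W)_t(s).\tag{2}$$

Hence the expectation of $V-W$ is nondecreasing along $V$-tight actions and nonincreasing along $W$-tight actions. In particular, for $t'\ge t$,

$$(V-W)_t(s)\text{ lies between the extreme values of }(V-W)_{t'}\text{ on the states reachable from }(t,s).\tag{3}$$

A *run* on $[\alpha,\beta]$ is a policy together with a deterministic starting state $s$, for fixed predictions. Its *loss* is $(\mathcal B_{\sigma_\alpha}\cdots\mathcal B_{\sigma_{\beta-1}}0)(s)$ minus its expected reward. Two runs *$\delta$-meet* if there are $\tau\in[\alpha,\beta]$ and a state $z$ such that each run is at $z$ at time $\tau$ with probability at least $\delta$.

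**Step 1: Bounding Relative Values.** The *pattern* of $\sigma$ is the relation $\{(s,z):\max_aP_\sigma(z\mid s,a)>0\}$. Let $\Xi$ be the union, over the finitely many patterns, of the predictions with that pattern which lie in the support of the law restricted to that pattern. Then $\sigma_t\in\Xi$ almost surely.

A *word* is a finite sequence over $\Xi$. Its pattern is the composition of its letters' patterns. Every neighborhood of a word has positive probability, and so does its pattern. Patterns of words form a finite semigroup $\mathfrak S$. Write $XQ$ for the image of a set $X$ under a relation $Q$, and $I$ for the identity relation.

**Lemma B.1 (Proof in Appendix B.1).** *There are $E\in\mathfrak S$ and a family of nonempty subsets of $\mathcal S$, called atoms, with the following properties for all $Q\in\mathfrak S\cup\{I\}$. The set $\{s\}QE$ is an atom for every $s$. Distinct atoms $X,Y$ satisfy $XQ\cap YQ=\emptyset$.*

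Let $\ell$ be the length of some word with pattern $E$. A *link* is a word of length $\ell$ and pattern $E$ in which uniformly random actions lead from each $s$ to each $z\in\{s\}E$ with probability at least $\kappa$. Fix $\kappa\in(0,1)$ so small that links have probability $p_0>0$.

A word is *linked* if it contains a link. An infinite sequence is linked if it contains links at arbitrarily late times, as the true sequence almost surely does. Along a linked sequence, write $s\approx_ts'$ if some state is reachable from both $(t,s)$ and $(t,s')$ at a common time $t'\ge t$. Define the seminorm

$$\operatorname{osc}_t(v)=\max_{s\approx_ts'}\big(v(s)-v(s')\big),$$

and abbreviate $\operatorname{osc}_t(V_t)$ to $\operatorname{osc}_tV$.

**Lemma B.2 (Proof in Appendix B.2).** *Let $V,W$ be value sequences on $[\alpha,\beta]$ along a linked sequence.*

1. *The relation $\approx_t$ is an equivalence. It is determined by the predictions from $t$ to the end of any link starting at or after $t$. The states reachable at a given time from one class lie in one class.*
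2. *$\operatorname{osc}_\alpha V\le\beta-\alpha+\operatorname{osc}_\beta V$. If $[\alpha,\beta)$ contains a link, then $\operatorname{osc}_\alpha V\le\beta-\alpha+(1-\kappa)\operatorname{osc}_\beta V$.*
3. *$\operatorname{osc}_t(V-W)$ is nondecreasing in $t$, and $|\Delta_t^V-\Delta^W_t|\le\operatorname{osc}_{t+1}(V-W)$.*
4. *The loss of a run on $[\alpha,\beta]$ differs from its expected total $V$-gap by at most $\operatorname{osc}_\beta V$.*

**Step 2: Counting Lanes.** Write $w^\infty$ for the periodic repetition of $w$.

**Lemma B.3 (Proof in Appendix B.3).** *Let $w$ be linked and let $(g,f)$ solve (1). Then $g_t$ is constant on classes, and its value is unchanged along every possible transition. The vectors $V_t=f_t-tg_t$ form a value sequence along $w^\infty$, whose zero-gap triples are the tight triples of (1). If every interval of length $\lambda$ contains a link, then $\operatorname{osc}_tV\le\lambda/\kappa$ for all $t$.*

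We call this $V$ a *closure sequence* of $w$. A *lane* of a value sequence is a sequence of nonempty sets $\Lambda_t\subseteq\mathcal S$ such that each $s\in\Lambda_t$ has a tight action whose successors all lie in $\Lambda_{t+1}$. A *lane run* starts in the lane and uses these actions. Lanes are *disjoint* if their sets are disjoint at every time.

For each closure sequence of a linked word, consider its maximal number of pairwise disjoint lanes on $[0,\infty)$. Let $q\in\{1,\dots,|\mathcal S|\}$ be the minimum of these numbers.

**Lemma B.4 (Proof in Appendix B.4).**

1. *Every closure sequence of a linked word $w$ has $q$ disjoint lanes that consist of critical states and have a common period divisible by the length of $w$.*
2. *For every $B$ there are arbitrarily large multiples $L$ of $\ell$ with the following property. For some $\delta\in(0,1)$ and some positive-probability set $U$ of words of length $L$, any $q+1$ runs of loss at most $B$ on a word in $U$ include two that $\delta$-meet.*

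**Step 3: Identifying Good Windows.** Let $I_t$ indicate that the true predictions on $[t,t+\ell)$ form a link. Put

$$Z_t=\ell\sum_{j\ge0}\prod_{i<j}(1-\kappa I_{t+i\ell}),\qquad \bar z=\mathbb EZ_t=\frac{\ell}{\kappa p_0}.$$

Let $N(t,t')$ count the links among the blocks $[t+j\ell,t+(j+1)\ell)$ contained in $[t,t')$. Iterating Lemma B.2(2) gives

$$\operatorname{osc}_tV\le Z_t+(1-\kappa)^{N(t,t')}\operatorname{osc}_{t'}V.\tag{4}$$

Apply Lemma B.4(2) with $B=4\bar z+1$, taking $L$ so large that $(1-\kappa p_0)^{L/\ell}\le\frac12$. This fixes $L,U,\delta$. A block $[t,t+L)$ is *regular* if its word lies in $U$ and $Z_{t+L}\le4\bar z$.

Let $m=\lceil c_0h\rceil$. Window $k$ is *good* if both of the following hold.

- Each of its four epochs contains a link and $2m+1$ disjoint regular blocks.
- $(1-\kappa)^{N(t,t_{k+4})}\,2h/\kappa\le1$ for all $t\in[t_k,t_{k+3}]$.

**Lemma B.5 (Proof in Appendix B.5).** *For a sufficiently small constant $c_0>0$, each window is good with probability at least $1-Ce^{-ch}$.*

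Suppose a copy of a good window occurs in any linked sequence. We carry the numbers $Z_t$ and the regular blocks over to that copy. By Lemma B.2(1), the classes on $[t_k,t_{k+3}]$ depend only on the window.

Call a value sequence on the copy *tame* if its oscillation at the right end is at most $2h/\kappa$. By Lemma B.3, the window's own closure sequence is tame. The derivation of (4) uses only the predictions on $[t,t')$, so a tame sequence satisfies

$$\operatorname{osc}_tV\le Z_t+1\qquad(t_k\le t\le t_{k+3}).\tag{5}$$

Consider a regular block $[\alpha,\beta)$ in the first three epochs. A tame $V$ has $\operatorname{osc}_\beta V\le B$ and $\operatorname{osc}_\alpha V\le L+B$. By Lemma B.2(4), its tight runs on the block have loss at most $B$. This gives the property used throughout the rest of the proof.

> **Meeting property.** On such a block, among any $q+1$ runs, each tight for some tame value sequence, two $\delta$-meet.

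**Step 4: Inserting Copies of a Window.** Set

$$D=2(L+B),\qquad\varepsilon_0=|\mathcal S|D(1-\delta)^{m-1},\qquad\varepsilon=2\varepsilon_0/\delta\le Ce^{-ch}.$$

**Lemma B.6 (Proof in Appendix B.6).** *Let $w$ be a good window, indexed by $[0,n)$. There is a positive multiple $R$ of $n$ with the following property. Let $V$ be a value sequence on $[0,R+n]$, along a linked sequence that agrees with $w^\infty$ on $[0,R+n)$. Suppose $V$ has $q$ disjoint lanes and $\operatorname{osc}_tV\le2h/\kappa$ throughout. Then:*

1. *$\operatorname{osc}_t(V_t-V_{t+R})\le2\varepsilon$ for $0\le t\le2h$.*
2. *$\Delta^V_{t+R}(s,a)\le3\varepsilon$ for every critical triple $(t,s,a)$ of $w$ with $0\le t<2h$.*

**Step 5: Splicing the Windows.** Suppose windows $0,\dots,J-1$ are good. By Lemma B.5 this has probability at least $1-CJe^{-ch}$.

Let $e_k$ be the word of epoch $k$, so that $w_k=e_ke_{k+1}e_{k+2}e_{k+3}$. Let $R_k$ be given by Lemma B.6, and form the word

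$$H=w_0^{R_0/n}\,e_0\;w_1^{R_1/n}\,e_1\cdots w_{J-2}^{R_{J-2}/n}\,e_{J-2}\;w_{J-1}^{R_{J-1}/n}\,w_{J-1}.$$

Put $x_0=0$ and $x_{k+1}=x_k+R_k+h$. Since $e_kw_{k+1}$ begins with $w_k$, the word $H$ repeats $w_k$ throughout $[x_k,x_k+R_k+n)$.

Let $V$ be a closure sequence of $H$. Every interval of length $2h$ in $H^\infty$ contains a whole epoch, and hence a link. By Lemmas B.3 and B.4, $V$ has oscillation at most $2h/\kappa$ and has $q$ disjoint lanes. Thus Lemma B.6 applies at every position $x_k$.

Define a tame value sequence on the true window $k$ by

$$W^k_{t_k+t}=V_{x_k+R_k+t}\qquad(0\le t\le n).$$

For $k<J-1$ and $0\le t\le2h$, we have $W^k_{t_{k+1}+t}=V_{x_{k+1}+t}$ and $W^{k+1}_{t_{k+1}+t}=V_{x_{k+1}+R_{k+1}+t}$. Lemma B.6(1) therefore gives

$$\operatorname{osc}_{t_{k+2}}(W^k-W^{k+1})\le2\varepsilon.$$

Let $W$ be the value sequence for the true predictions that equals $W^{J-1}$ at time $t_{J+1}$. Backward induction on $k$, using Lemma B.2(3), yields

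$$\operatorname{osc}_t(W-W^k)\le2(J-1-k)\varepsilon\qquad(t_k\le t\le t_{k+2}).$$

Combine this with Lemma B.6(2), Lemma B.2(3) and (5). We obtain

$$\Delta^W_t(s,a)\le3J\varepsilon,\qquad\operatorname{osc}_tW\le Z_t+1+2J\varepsilon.\tag{6}$$

The first bound holds for all critical triples of $w_k$ with $k<J$ and $t_k\le t<t_{k+2}$. The second holds for all $t\le t_{J+1}$. This proves Theorem 3.1. ∎

### B.1 Proof of Lemma B.1

Every finite semigroup contains an idempotent $E$ such that $E\mathfrak SE$ is a group with identity $E$. Any idempotent of the minimal ideal has this property (Clifford and Preston, 1961).

Let $\mathcal L=\{XE:\emptyset\ne X\subseteq\mathcal S\}$. Its members are nonempty because every state has a successor. The group acts on $\mathcal L$ by $X\mapsto XG$ and preserves inclusion. It therefore permutes the minimal members of $\mathcal L$, which we take as the atoms.

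Fix an atom $X$ and a state $s$. By Assumption 2.1, $s\in XQ'$ for some $Q'\in\mathfrak S$. Then

$$\{s\}QE\subseteq XQ'QE=X(EQ'QE).$$

The right side is an atom and the left side belongs to $\mathcal L$, so they are equal.

Finally, let $X,Y$ be atoms and suppose $z\in XQ\cap YQ$. Both atoms $X(EQE)$ and $Y(EQE)$ contain $\{z\}E$, so both equal it. The action of $EQE$ is injective, so $X=Y$. ∎

### B.2 Proof of Lemma B.2

(1) At the end of a link starting at or after $t$, the sets reachable from $s$ and $s'$ are atoms. If these atoms differ, Lemma B.1 makes the reachable sets disjoint from then on. They were also disjoint earlier, because every state has a successor. Thus $s\approx_ts'$ exactly when the two atoms coincide, which proves the first two assertions.

Now let $z,z'$ be reachable at time $t'$ from one class. At the end of a link after $t'$, their reachable sets are atoms contained in the same atom. They are therefore equal.

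(2) Let $s\approx_\alpha s'$, and let $X$ be the set reachable from them at time $\beta$. It lies in one class. We have $V_\alpha(s)\le\beta-\alpha+\max_XV_\beta$ and $V_\alpha(s')\ge\min_XV_\beta$, which gives the first bound.

If $[\alpha,\beta)$ is itself a link, random actions from $s'$ reach each state of $X$ with probability at least $\kappa$. Then $V_\alpha(s')\ge\kappa\max_XV_\beta+(1-\kappa)\min_XV_\beta$. For a longer interval, apply the first bound before and after the link.

(3) Monotonicity follows from (3) and part 1. Both terms on the right of (2) lie between the extreme values of $(V-W)_{t+1}$ on the successors of $s$. These successors lie in one class.

(4) Let $W$ be the value sequence with $W_\beta=0$. By telescoping, the expected total $V$-gap minus the loss equals $(V-W)_\alpha(s)-\mathbb EV_\beta(s_\beta)$. By (3), both terms lie between the extreme values of $V_\beta$ on one class. ∎

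### B.3 Proof of Lemma B.3

An admissible $\lambda$ exists, for example twice the length of $w$. By Lemma B.2(2),

$$\operatorname{osc}_tV\le\lambda+(1-\kappa)\operatorname{osc}_{t+\lambda}V\tag{7}$$

for every value sequence. Hence finite-horizon optimal values with terminal vector zero have oscillation at most $\lambda/\kappa$. Dividing by the horizon and passing to the limit shows that the optimal gain is constant on classes.

All successors of $(t,s)$ lie in one class. By the first equation in (1), they all have gain $g_t(s)$. The second maximum in (1) is therefore unrestricted, and substitution shows that $f_t-tg_t$ is a value sequence with the stated zero-gap triples. Its oscillation is periodic in $t$. Taking the maximum over $t$ in (7) gives the bound. ∎

### B.4 Proof of Lemma B.4

(1) Take $q$ disjoint lanes. Their tuple of sets repeats at two times divisible by the length of $w$. Repeating the part between these times gives disjoint lanes with a common period $p$.

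In each lane, fix a $p$-periodic choice of lane actions, and take a stationary distribution of the resulting chain on the pairs $(t\bmod p,s)$. Its support is closed and meets every phase, so it is a lane inside the original one. Its projection to the closure of $w$ is stationary and supported on tight triples. Its states are therefore critical.

(2) Let $w^*$, of length $n^*$, and its closure sequence $V^*$ attain the minimum $q$.

Describe a run by its state–action laws $\mu_t$. These range over a compact set. They are characterized by the starting state and the flow equations

$$\sum_a\mu_{t+1}(z,a)=\sum_{s,a}\mu_t(s,a)P_{\sigma_t}(z\mid s,a).$$

The equations and the loss are continuous jointly in the predictions and in $\mu$.

*Claim.* For all large $N$, any $q+1$ runs of loss at most $B$ on $(w^*)^N$ include two whose state supports intersect at some time.

Suppose this fails for infinitely many $N$. By Lemmas B.2(4) and B.3, each offending run has expected total $V^*$-gap at most $B+2n^*/\kappa$. Choose $\lfloor\sqrt N\rfloor$ disjoint pieces, each made of $\lfloor\sqrt N\rfloor$ periods. On one piece, the gaps of all the runs sum to $O(N^{-1/2})$.

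Shift that piece to time $0$ and take a diagonal limit as $N\to\infty$. We obtain $q+1$ solutions of the flow equations on $[0,\infty)$, which use only $V^*$-tight actions and have pairwise disjoint state supports. These supports are $q+1$ disjoint lanes, contradicting the choice of $V^*$. This proves the claim.

Fix a large multiple $N$ of $\ell$ and put $L=Nn^*$. Suppose that no $\delta$ and no neighborhood $U$ of $(w^*)^N$ have the required property. Then there are words converging to $(w^*)^N$, the $j$-th of which carries $q+1$ runs of loss at most $B$ with no two $(1/j)$-meeting. A subsequential limit contradicts the claim. Finally, every neighborhood of a word has positive probability. ∎

### B.5 Proof of Lemma B.5

Each count $N(t,t_{k+4})$ in the definition dominates a binomial variable with parameters $\lfloor h/\ell\rfloor$ and $p_0$. Only $O(\log h)$ links are required. A Chernoff bound and a union bound therefore handle all conditions on links.

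It remains to count regular blocks. Let $p_1>0$ be the probability of $U$, and put $\eta=p_1/(12\bar z)$. For a block $[t,t+L)$, write $Z_t=Y+\Theta Z_{t+L}$. Here $Y,\Theta$ depend only on the block, $\mathbb EY\le\bar z$, and $\mathbb E\Theta\le\frac12$. Let $\chi$ indicate that the block is regular.

Condition on the predictions from $t+L$ onward, and put $z=Z_{t+L}$. Then

$$\mathbb E\big[2^{-\chi}(1+\eta Z_t)\big]\le
\begin{cases}1-p_1/2+3\eta\bar z=1-p_1/4,&z\le4\bar z,\\ 1+\eta(\bar z+z/2)\le1+\frac34\eta z,&z>4\bar z.\end{cases}$$

In both cases this is at most $\zeta(1+\eta z)$, where

$$\zeta=\max\Big\{1-\frac{p_1}4,\ \frac{1+3\eta\bar z}{1+4\eta\bar z}\Big\}<1.$$

Take $\lfloor h/L\rfloor$ consecutive blocks in an epoch, and let $N$ count the regular ones. Revealing them from last to first gives $\mathbb E2^{-N}\le(1+\eta\bar z)\zeta^{\lfloor h/L\rfloor}$. Hence $\Pr(N\le2m)\le2\cdot4^m\zeta^{\lfloor h/L\rfloor}$, which is exponentially small in $h$ when $c_0$ is small. ∎

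### B.6 Proof of Lemma B.6

Let $V'$ be the closure sequence of $w$, with gain $g$. Let $\Lambda'^1,\dots,\Lambda'^q$ be its lanes from Lemma B.4(1), with period $p$.

By averaging, there is a stationary distribution of the closure whose support is exactly the set of critical triples. Rescale it to a family $\mu_t$ with mass one at each phase. Choose an integer $M$ such that $M\mu_t(s,a)\ge1$ on all critical triples, and set $R=Mp$. This choice does not depend on $V$.

Let $\Lambda^1,\dots,\Lambda^q$ be the disjoint lanes of $V$, and put $v=V'-V$. Call $0,p,\dots,Mp$ the *offsets*. For each offset $x$, both $V$ and $V'$ are tame on the copy of $w$ starting at $x$. Let $\Gamma_0,\dots,\Gamma_{2m}$ be disjoint regular blocks in $[2h,3h)$, in increasing order. Let $t_-$ be the end of $\Gamma_0$ and $t_+$ the start of $\Gamma_{m+1}$.

**Step 1: Each lane has an almost constant level.** Define

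$$\overline v_j(t)=\max_{\Lambda'^j_t}v_t,\qquad\underline v_i(t)=\min_{\Lambda^i_t}v_t,\qquad\Psi(t)=\sum_{j=1}^q\overline v_j(t)-\sum_{i=1}^q\underline v_i(t).$$

By (2), each $\overline v_j$ is nondecreasing and each $\underline v_i$ is nonincreasing. Thus $\Psi$ is nondecreasing.

Let $[\alpha,\beta)$ be one of the blocks, shifted by an offset. Start a run in each lane $\Lambda'^j$ at a state attaining $\overline v_j(\alpha)$. Start a run in each lane $\Lambda^i$ at a state attaining $\underline v_i(\alpha)$. Runs from the same family never meet. Join $j$ to $i$ when their runs $\delta$-meet.

This bipartite graph has a perfect matching. Otherwise, by Hall's theorem, some $u$ runs of the first family would have fewer than $u$ neighbors. Together with the non-neighbors in the second family, they would give at least $q+1$ runs with no two $\delta$-meeting. This contradicts the meeting property.

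Suppose a matched pair $(j,i)$ meets at state $z$ and time $\tau$. By (2),

$$\overline v_j(\alpha)\le\delta v_\tau(z)+(1-\delta)\overline v_j(\tau),\qquad\underline v_i(\alpha)\ge\delta v_\tau(z)+(1-\delta)\underline v_i(\tau).$$

Also $\overline v_j(\tau)\ge v_\tau(z)\ge\underline v_i(\tau)$. The two starting states are equivalent, so

$$\overline v_j(\alpha)-\underline v_i(\alpha)\le\operatorname{osc}_\alpha V+\operatorname{osc}_\alpha V'\le D.$$

Summing over the matching and using monotonicity gives

$$\Psi(\alpha)\le(1-\delta)\Psi(\beta),\qquad\Psi(\beta)\ge0,\qquad\Psi(\alpha)\le qD.\tag{8}$$

Apply the last inequality to $\Gamma_{2m}+R$, and the first to $\Gamma_{2m-1}+R,\dots,\Gamma_{m+1}+R$. This yields $\Psi(t_++R)\le\varepsilon_0$. The middle inequality for $\Gamma_0$ yields $\Psi(t_-)\ge0$.

The increase of $\Psi$ between these times is a sum of nonnegative terms, which include the increase of each $\overline v_j$. With $b_j=\overline v_j(t_++R)$, we conclude that

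$$b_j-\varepsilon_0\le\overline v_j(t+x)\le b_j\qquad\text{for all }t\in[t_-,t_+]\text{ and all offsets }x.\tag{9}$$

This estimate does not deteriorate as $M$ grows.

**Step 2: The levels determine all values.** For an offset $x$, put $V^x_t=V_{t+x}+xg_t$ on $[0,n]$. By Lemma B.3, this is a value sequence for $w$ with the same gaps as $V$ on that copy, and with the same oscillations on $[0,3h]$. Moreover, $v_{t+x}=V'_t-V^x_t$.

Fix offsets $x,y$, and let

$$d_t=V^x_t-V^y_t=v_{t+y}-v_{t+x},\qquad F(t)=\max_sd_t(s).$$

By (3), $F$ is nondecreasing. For $t\in[t_-,t_+]$, define $u_t=b_j-v_{t+x}$ on $\Lambda'^j_t$. By (9), on this set we have

$$u_t\ge0,\qquad\min u_t\le\varepsilon_0,\qquad d_t\le u_t.$$

By (2), the expectation of $u_t$ is nonincreasing along a run in that lane.

Let $[\alpha,\beta)$ be one of $\Gamma_1,\dots,\Gamma_m$. Start a run in each $\Lambda'^j$ at a minimizer $s_j$ of $u_\alpha$. Start a $V^x$-tight run at a maximizer $s$ of $d_\alpha$. By the meeting property, this last run $\delta$-meets the run in some lane $j$, say at $(\tau,z)$.

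Along the lane run, $\mathbb Eu_\tau\le\varepsilon_0$. Hence $d_\tau(z)\le u_\tau(z)\le\varepsilon_0/\delta$. Along the $V^x$-tight run, (2) now gives

$$F(\alpha)\le\delta\,d_\tau(z)+(1-\delta)F(\tau)\le\varepsilon_0+(1-\delta)F(\beta).$$

Since $s\approx_\alpha s_j$, we also have $F(\alpha)\le d_\alpha(s_j)+D\le\varepsilon_0+D$.

Use the second bound on $\Gamma_m$ and the first on $\Gamma_{m-1},\dots,\Gamma_1$. For $t\le2h$ this gives

$$F(t)\le\varepsilon_0/\delta+(1-\delta)^{m-1}D\le\varepsilon.$$

Exchanging $x$ and $y$, we obtain

$$\|V^x_t-V^y_t\|_\infty\le\varepsilon\qquad(0\le t\le2h).\tag{10}$$

Taking $x=0$ and $y=R$ proves part 1, since $g_t$ is constant on classes.

**Step 3: Critical actions have small gaps.** Let $\nu_0$ be the state marginal of $\mu_0$. The family $\mu$ is stationary and $V'$-tight. Summing (2) against it and using (10) gives

$$\sum_{t<R}\sum_{s,a}\mu_t(s,a)\Delta^V_t(s,a)=\sum_s\nu_0(s)\big(v_R(s)-v_0(s)\big)\le\varepsilon.$$

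Fix a critical triple $(t,s,a)$ with $t<2h$. All gaps are nonnegative and $M\mu_t(s,a)\ge1$. So one of the $M$ offsets $x<R$ satisfies $\Delta^V_{t+x}(s,a)\le\varepsilon$. By (10) at times $t$ and $t+1$, the gap at offset $R$ exceeds this by at most $2\varepsilon$. This proves part 2. ∎

## C Proofs of Theorem 5.1, Theorem 4.1 and Corollary 4.2

We keep the notation of Appendix B, with $h=\lfloor K/4\rfloor$. Window $-1$ means window $0$.

**Step 1: The Handover Succeeds.** Fix the predictions, and suppose windows $k-1$ and $k$ are good. We show that, whatever the history up to $t_k$,

$$\Pr\big(s_{t_{k+1}}\text{ is not critical for }w_k\big)\le(1-\delta)^m.\tag{11}$$

Suppose the handover has not occurred by the start of a regular block in epoch $k$. Consider the run that follows plan $k-1$ across this block from the current state. Add one run in each of the $q$ critical lanes of $w_k$.

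All these runs are tight for tame sequences, and the lane runs never meet. By the meeting property, the first run visits a critical state of $w_k$ with probability at least $\delta$. The agent follows that run until its first such visit, and it stays critical afterwards. Applying this to $m$ disjoint regular blocks proves (11).

**Step 2: An Exponentially Long Stretch Has Bounded Regret.** Fix $c$ such that $\varepsilon$, $(1-\delta)^m$ and the probability that a window is not good are all at most $Ce^{-ch}$. Put $J=\lceil e^{ch/4}\rceil$. Assume $h$ is large enough that $2(J+1)\varepsilon\le1$.

Let $\Delta^{\rm off}$ denote the gaps of $V^{\rm off}$. Telescoping gives

$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\Delta^{\rm off}_t(s_t,a_t),$$

and (4) gives $\operatorname{osc}_tV^{\rm off}\le Z_t$.

Divide time into stretches of $J$ epochs. Consider the stretch $[\alpha,\beta)$ with $\alpha=t_{k_0}<T$ and $\beta=\min\{T,t_{k_0+J}\}$. Let $G$ be the event that windows $k_0-1,\dots,k_0+J-1$ are good. Condition on the predictions and on the history up to $\alpha$.

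Outside $G$, Lemma B.2(4) bounds the expected sum of $\Delta^{\rm off}$ over the stretch by $Jh+Z_\beta$.

On $G$, apply (6) to these at most $J+1$ windows. It gives a value sequence $W$ with $\operatorname{osc}_tW\le Z_t+2$. Every action played as a critical action of the plan in use has $W$-gap at most $3(J+1)\varepsilon$.

Other actions occur in epoch $k$ only before the handover, and only if $s_{t_k}$ is not critical for $w_{k-1}$. Since gaps are nonnegative, their expected total $W$-gap is at most that of following plan $k-1$ for the whole epoch. That run is tight for a tame sequence, so its loss is at most $Z_{t_{k+1}}+1$. By Lemma B.2(4), its expected total $W$-gap is at most $2Z_{t_{k+1}}+3$. For $k>k_0$, this case has probability at most $(1-\delta)^m$ by (11).

Finally, two applications of Lemma B.2(4) show that the expected sums of $\Delta^{\rm off}$ and $\Delta^W$ over $[\alpha,\beta)$ differ by at most $2Z_\beta+2$. Averaging over the predictions, the stretch contributes at most

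$$2\bar z+2+3h(J+1)^2\varepsilon+(2\bar z+3)\big(1+J(1-\delta)^m\big)+Jh\Pr(G^c).$$

Since $\Pr(G^c)\le C(J+1)e^{-ch}$, this is bounded by a constant independent of $h$ and $T$.

**Step 3: Summing over Stretches.** There are at most $1+T/J$ stretches. Hence

$$\mathrm{Reg}_T\le C(1+Te^{-ch/4})\le C(1+T\rho^K),\qquad\rho=e^{-c/16},$$

after enlarging $C$. The finitely many excluded values of $K$, including $K<4$, are covered by $\mathrm{Reg}_T\le T$ and a further increase of $C$. This proves Theorem 4.1 and the regret bound for PERCH.

For the discounted problem, every bounded reward sequence satisfies

$$\sum_{t\ge0}\gamma^tr_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}r_t.$$

Any policy's expected $T$-step reward is at most $\mathbb EV_0^{\rm off}(s)$ for that horizon, and our policy does not depend on $T$. Its discounted gap to the oracle is therefore at most

$$(1-\gamma)\sum_{T\ge1}\gamma^{T-1}C(1+T\rho^K)=C\Big(1+\frac{\rho^K}{1-\gamma}\Big).$$

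This proves Corollary 4.2 and completes the proof of Theorem 5.1. ∎

## D Proof of Theorem 4.3

**A Betting MDP.** The state is $(x,y)\in\{0,1\}^2$, the action is $a\in\{0,1\}$, and the reward is $y$. An i.i.d. signal $\omega_t$ equals $\bot,0,1$ with probabilities $1-p,\ p/2,\ p/2$. The next state is $(x,0)$ if $\omega_t=\bot$, and $(a,\mathbf 1\{\omega_t=x\})$ otherwise. An exact prediction reveals $\omega_t$. The MDP is communicating.

Each signal other than $\bot$ settles the current bet $x$ and places a new bet $a$. A winning bet pays one step after it is settled. The initial bet is the same for all policies, and the oracle wins every later bet. Regret is therefore the expected number of later bets that are lost and would have paid before time $T$.

**Part (a).** Take $p=\frac12$. With probability $2^{-K-1}$, a bet is placed at time $t$ and settled exactly at $t+K$. A receding-horizon policy places it without seeing $\omega_{t+K}$, so it loses with conditional probability $\frac12$. Summing over $0\le t\le T-K-2$ gives the first bound.

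For $j\ge1$, with probability $\frac14$ a bet is placed at $jK-1$ and settled at $jK$. A fixed-horizon policy places it without seeing $\omega_{jK}$. It thus loses at least $\frac18$ in expectation at time $jK+1$. Summing over $j$, without and with discounting, gives the other two bounds.

**Part (b).** Take $p=1/K$. Bets followed by at least $K-1$ signals $\bot$ are placed at rate $p(1-p)^{K-1}\ge1/(eK)$. Each is lost with conditional probability $\frac12$. All but at most two of the bets placed before $T$ come due before $T$.

**Part (c).** The states are *wait*, *transit*, *goal* and *fail*. The last two are absorbing, and the reward is $1$ at *goal* and $0$ elsewhere. The agent starts at *wait*, where it may stay or move to *transit*.

Define $\varphi(\theta)=\sup\{\epsilon_K:K\ge1/(4\theta)\}$. This function is positive and nondecreasing, and it tends to zero as $\theta\to0$. The prediction at time $t$ reveals $\theta_t$, uniform on $(0,1)$. From *transit*, under any action, the agent stays with probability $1-\theta_t$, moves to *fail* with probability $\theta_t\varphi(\theta_t)$, and otherwise moves to *goal*.

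Fix $\eta\in(0,1)$. The oracle can wait for a string of values in $[\eta/2,\eta]$ long enough that absorption occurs during it with probability at least $1-\eta$. It then succeeds with probability at least $(1-\eta)(1-\varphi(\eta))$. Since $\eta$ is arbitrary, $\mathbb EV_0^{\rm off}(\textit{wait})/T\to1$.

Now suppose a receding-horizon policy leaves *wait* at time $t$, and condition on what it has seen. If it remains in *transit* until $t+K$ with probability at least $\frac12$, then it fails with probability at least $\frac12\mathbb E[\theta\varphi(\theta)]$, because $\theta_{t+K}$ is independent of its decision.

Otherwise it is absorbed during the $K-1$ known steps with probability more than $\frac12$. Steps with $\theta<1/(4K)$ account for at most $\frac14$ of that probability. The failure probability is then at least $\varphi(1/(4K))/4\ge\epsilon_K/4$.

For large $K$, both cases give failure probability at least $\epsilon_K/4$. A policy earns nothing while it waits, so its expected reward is at most $(1-\epsilon_K/4)T$. ∎
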